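# High-Accuracy Sampling from Maximum Entropy Distributions without Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy distribution with prescribed marginals is usually sampled by first fitting its parameters. With an exact counting oracle, total variation error $\varepsilon$ can then be reached in time polynomial in $\log(1/\varepsilon)$. With only a sampler for the underlying exponential family, the fit has Monte Carlo error and the cost becomes polynomial in $1/\varepsilon$. We ask whether this loss is necessary. For every homogeneous strongly log-concave prior and every feasible marginal vector, including boundary points, we give a sampler whose worst-case cost is polynomial in the dimension and in $\log(1/\varepsilon)$. It needs no lower bound on the covariance, and it covers bases and independent sets of all matroids. We also show that these distributions are Lipschitz in their marginals, with a polynomial constant. For general priors the loss is unavoidable: any black-box method needs $\varepsilon^{-1+o(1)}$ samples in expectation, already in dimension $O(\log(1/\varepsilon))$.

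## 1 INTRODUCTION AND MAIN RESULTS

The maximum entropy principle selects, among all distributions with given moments, the one closest to a prior (Jaynes, 1957). For empirical moments, this is maximum likelihood estimation in an exponential family (Wainwright and Jordan, 2008). The same distributions serve as survey designs (Chen et al., 1994) and as rounding schemes (Asadpour et al., 2010). Their parameters solve a convex programme that contains the partition function, and they can be computed to high accuracy when that function can be evaluated exactly (Singh and Vishnoi, 2014; Straszak and Vishnoi, 2019). Exact evaluation is often intractable. For instance, counting the forests of a graph is #P-hard (Jaeger et al., 1990), although weighted forests can be sampled to error $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$.

This leaves open whether a high-accuracy sampler for given *parameters* yields a high-accuracy sampler for given *marginals*. We show that it does for all strongly log-concave priors, and that no such reduction exists for general priors. Our algorithm never computes the parameters accurately. It generates a bounded random vector whose expectation is accurate, which is enough for sampling.

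## 2 PROBLEM SETTING

Let $\nu$ be a probability distribution with support $\Omega\subseteq\{0,1\}^n$, and let $L$ be a known bound on $\log(\nu(x)/\nu(y))$ for $x,y\in\Omega$. For $m\in\operatorname{conv}\Omega$, the *maximum entropy distribution* is
$$\mu_m:=\operatorname{argmin}\{\mathrm{KL}(\mu\|\nu):\mathbb E_\mu X=m\}.$$
The *tilt* of $\nu$ by a field $\theta\in\mathbb R^n$ is $\nu_\theta(x)\propto\nu(x)e^{\langle\theta,x\rangle}$. We write $\mathbb E_\theta$ and $\Sigma_\theta$ for its expectation and covariance matrix. A tilt with mean $m$ equals $\mu_m$, and such a tilt exists exactly when $m$ is in the relative interior of $\operatorname{conv}\Omega$.

An algorithm receives $m$, $L$ and $\varepsilon\in(0,1/2)$. It accesses $\nu$ through a *sampling oracle*, which on input $\theta$ returns a fresh sample from $\nu_\theta$. Its output should have a law within total variation distance $\varepsilon$ of $\mu_m$. We count oracle calls and operations on real numbers, including $\exp$, $\log$ and uniform random draws.

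To treat boundary points, we regularise the dual objective $\Phi(\theta):=\log\mathbb E_\nu e^{\langle\theta,X\rangle}-\langle\theta,m\rangle$. For $\rho>0$, let $\theta(\rho)$ minimise $\Phi(\theta)+\rho\|\theta\|^2/2$, where $\|\cdot\|$ is the Euclidean norm. Equivalently,
$$\mathbb E_{\theta(\rho)}X-m+\rho\,\theta(\rho)=0.\tag{2.1}$$

There are two obstacles to using (2.1). First, an empirical mean has error $\varepsilon$ only after about $\varepsilon^{-2}$ samples. Second, $\rho$ must be polynomially small in $\varepsilon$, and $\Sigma_\theta$ may have equally small eigenvalues. The corresponding components of $\theta(\rho)$ are determined by events that a sample of polylogarithmic size almost never contains.

### 2.1 Contributions and outline

On the **algorithmic side**,

- we sample $\mu_m$ at worst-case cost polynomial in $n$, $L$ and $\log(1/\varepsilon)$, for every strongly log-concave prior and every feasible $m$, and
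- we prove that general priors require $\varepsilon^{-1+o(1)}$ oracle calls.

On the **probabilistic side**, we prove an approximate negative correlation inequality for the numbers of elements in two disjoint sets. It implies that (2.1) becomes well conditioned after a rescaling that can be found by sampling. It also implies that $m\mapsto\mu_m$ is Lipschitz.

Subsection 2.2 states the results and Subsection 2.3 relates them to earlier work. Sections 3 and 4 contain the auxiliary lemmas and proof sketches. Complete proofs are in Appendices A–C.

### 2.2 Main results

The positive results need one assumption.

**Assumption 2.1 (Strong log-concavity).** All points of $\Omega$ have the same number $r$ of ones, with $0<r<n$. The polynomial $\sum_x\nu(x)\prod_i z_i^{x_i}$ and its partial derivatives of all orders are log-concave or identically zero on the positive orthant.

This assumption is preserved by tilting. We use it only through two published facts.

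**(F1)** $\Omega$ is the set of bases of a matroid (Brändén and Huh, 2020).

**(F2)** The down-up walk for $\nu_\theta$ is reversible, exchanges at most one element per step, and has spectral gap at least $1/r$ (Anari et al., 2019, Theorem 1.1). Thus, for a stationary step $(X,X')$ and every function $f$,
$$\operatorname{Var}_\theta f\le n\,\mathcal E(f),\qquad \mathcal E(f):=\tfrac12\mathbb E\big(f(X)-f(X')\big)^2 .$$

Our first result concerns the dependence on the marginals. Its constant involves neither $L$ nor the distance to the boundary.

**Theorem 2.1.** *Under Assumption 2.1, for a universal constant $C$ and all $m,m'\in\operatorname{conv}\Omega$,*
$$\mathrm{TV}(\mu_m,\mu_{m'})\le Cn^{17}\|m-m'\|_1 .$$

The second result is the sampler. We write $\Lambda:=1+L+\log(1/\varepsilon)$.

**Theorem 2.2.** *Under Assumption 2.1, there is an algorithm that, for every $m\in\operatorname{conv}\Omega$, samples $\mu_m$ to total variation error $\varepsilon$. Every run uses at most $n^{O(1)}\Lambda^4$ oracle calls and $(n\Lambda)^{O(1)}$ operations.*

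The down-up walk implements the oracle, which gives the following.

**Corollary 2.3.** *For every feasible $m$, the distribution $\mu_m$ can be sampled to error $\varepsilon$ in time $(n\Lambda)^{O(1)}$ when $\nu$ is*

1. *uniform on the bases of a matroid given by an independence oracle,*
2. *uniform on the independent sets of such a matroid, or*
3. *an exponentiated determinantal measure $\nu(x)\propto\det(G_{x,x})^\alpha$ on sets of size $r$, with $G\succeq0$ and $0<\alpha\le1$.*

The last result shows that some structural assumption is needed.

**Theorem 2.4.** *For every small $\varepsilon$ there are $n=O(\log(1/\varepsilon))$, a vector $m$, and a family of uniform distributions on subsets of $\{0,1\}^n$, with $m$ feasible for each, such that the following holds. Any algorithm that samples $\mu_m$ to error $\varepsilon$ for every prior in the family makes at least $\varepsilon^{-1+o(1)}$ oracle calls in expectation on one of them.*

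### 2.3 Comparison with counting-based methods and related work

Singh and Vishnoi (2014) reduce maximum entropy programmes to counting, at a cost polynomial in the inverse distance of $m$ to the boundary. With approximate counting, their cost is also polynomial in $1/\varepsilon$. Straszak and Vishnoi (2019) remove the interiority condition for polytopes of low facet complexity. Their running time is polynomial in $\log(1/\varepsilon)$ given an exact counting oracle. For general matroids only approximate counting is available (Anari et al., 2019), and to our knowledge all previous bounds for the problems in Corollary 2.3 are polynomial in $1/\varepsilon$.

Straszak and Vishnoi also bound $\mathrm{TV}(\mu_m,\mu_{m'})$ by $\|m-m'\|_1^{1/2}$, up to polynomial and logarithmic factors. Under Assumption 2.1, Theorem 2.1 raises this exponent to the optimal value one.

Bresler et al. (2014) show that computing parameters from marginals is hard in models whose partition function is hard to approximate. Theorem 2.4 is unconditional and grants exact samples from all tilts. Combinatorial Bernoulli factories (Niazadeh et al., 2021; Paes Leme and Niazadeh, 2026) match marginals that are given through coins, but do not require maximal entropy.

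Several of our tools are known:

- Poisson products turn bounded unbiased estimates of a log-density into samples (Beskos et al., 2006; Dughmi et al., 2017). We use the form in Chen et al. (2026).
- Analyticity underlies fast Bernoulli factories (Nacu and Peres, 2005), and branching processes represent solutions of nonlinear equations (McKean, 1975; Henry-Labordère et al., 2014).
- Exponential tilting is a standard rare-event method (Siegmund, 1976).
- Our determinant argument follows the one for barycentric spanners (Awerbuch and Kleinberg, 2008).
- For pairs of single elements of a matroid, correlation bounds in the spirit of Lemma 3.2 are due to Huh et al. (2022).

## 3 CONTROLLING THE MOMENT MAP

Assumption 2.1 is in force from now on, except in the proof of Theorem 2.4. For $S\subseteq[n]$, write $z(S):=\sum_{i\in S}z_i$, $N_S:=X(S)$ and $v(S):=\operatorname{Var}_\theta N_S$. The *level sets* of a vector $z$ are the nonempty proper subsets of $[n]$ of the form $\{i:z_i\ge t\}$. For $E\subseteq\Omega$, let $\partial E$ consist of the points of $\Omega\setminus E$ that are one exchange away from $E$.

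The first lemma says that concentration on an event can be checked locally.

**Lemma 3.1.** *For every $\theta$ and nonempty $E\subseteq\Omega$, we have $\nu_\theta(E^c)\le n\,\nu_\theta(\partial E)/\nu_\theta(E)$.*

Applying it to a suitable tilt gives the correlation inequality. The right-hand side is a product of variances, which is much smaller than the Cauchy–Schwarz bound when both counts are nearly deterministic.

**Lemma 3.2.** *Let $K:=1028n^4$. For every $\theta$ and disjoint $S,T$,*
$$\operatorname{Cov}_\theta(N_S,N_T)\le K\,v(S)v(T).$$
*For nested $S,T$, we have $\operatorname{Cov}_\theta(N_S,N_T)\ge-K\,v(S)v(T)$.*

As a consequence, every direction is detected by one of its level sets, on the scale of that set's own variance.

**Lemma 3.3.** *For every $\theta$, $\rho>0$ and unit vector $z\perp\mathbf 1$, some level set $S$ of $z$ satisfies*
$$\langle\mathbf 1_S,(\Sigma_\theta+\rho I)z\rangle\ge\frac{v(S)+\rho}{5000\,n^{10}}.$$

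Finally, the regularisation path is short. Let $R(\rho):=n^2(2n+L+\log_+(1/\rho))$.

**Lemma 3.4.** *We have $\theta(\rho)\perp\mathbf 1$ and*
$$\Big\|\frac{d\theta(\rho)}{d\log\rho}\Big\|\le\|\theta(\rho)\|\le\min\{\sqrt n/\rho,\;R(\rho)\}.$$
*For $\rho\le1$, moreover, $\mathrm{TV}(\nu_{\theta(\rho)},\mu_m)\le\sqrt\rho\,R(\rho)$.*

### Proof sketch of Theorem 2.1

Move the mean along the segment from $m$ to $m'$ and decompose the velocity of the field into level sets. The speed in total variation is bounded by a weighted sum of their variances. Level sets of large variance are controlled by (F2). By Lemma 3.2, those of small variance can hardly cancel against the others, so their contribution must be visible in $m'-m$.

## 4 SAMPLING THE MAXIMUM ENTROPY DISTRIBUTION

Let $\rho_*\le1$ be the largest power of two with $\sqrt{\rho_*}R(\rho_*)\le\varepsilon/4$. Let $\delta:=\varepsilon/(Cn^C\Lambda^2)$ for a large universal constant $C$. Both $\log(1/\rho_*)$ and $\log(1/\delta)$ are $O(\Lambda+\log n)$. *With high probability* means with failure probability at most $n^{O(1)}\delta$, where the exponent does not depend on $C$. Set
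$$B:=2^{24}n^{15},\qquad\gamma:=\frac1{32B^4}.$$
In the following lemmas we fix $\rho\ge\rho_*$ and a field $\theta\perp\mathbf 1$ such that
$$u_*:=\theta(\rho)-\theta\quad\text{satisfies}\quad\|u_*\|\le\gamma/4.\tag{4.1}$$

To observe the rare fluctuations of $N_S$, we tilt along $\mathbf 1_S$ in both directions. For $\tau\ge1$, let $\nu^\pm:=\nu_{\theta\pm(\log\tau)\mathbf 1_S}$. We call $(S,k,\tau)$ a *probe* if
$$\nu^\pm(N_S=k)\ge\frac1{8n}\qquad\text{and}\qquad w:=\frac1\tau+\rho\le6n^3\big(v(S)+\rho\big).$$

**Lemma 4.1.** *For any $S$, a probe can be found with high probability using $n^{O(1)}\Lambda^2$ oracle calls.*

Given a probe, draw independent $X^0\sim\nu_\theta$ and $X^\pm\sim\nu^\pm$. For $\bullet\in\{0,+,-\}$, put $D^\bullet:=X^\bullet(S)-k$ and $I^\bullet:=\mathbb 1\{D^\bullet=0\}$. Writing $t_\pm:=\max\{\pm t,0\}$, define for $u\perp\mathbf 1$
$$Y(u):=\frac{e^{\langle u,X^0+X^++X^-\rangle}}{w}\Big[I^0I^-(D^+)_+\,\tau^{-D^+}-I^0I^+(D^-)_-\,\tau^{D^-}+I^+I^-\big(k-m(S)+\rho(\theta+u)(S)\big)\Big],$$
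and let $H_S(u):=\mathbb EY(u)$. This is a rescaled version of (2.1), summed over $S$. All gradients below are taken within $\mathbf 1^\perp$.

**Lemma 4.2.** *Under (4.1), the following hold.*

1. *$H_S(u_*)=0$ for every probe.*
2. *$Y(u)=\sum_{j\ge0}Y_j[u,\dots,u]$ for explicit $j$-linear forms with $|Y_0|\le B$ and $\|Y_j\|\le B^j$ for $j\ge1$.*
3. *Every unit vector $z\perp\mathbf 1$ has a level set $S$ such that $\langle\nabla H_S(u_*),z\rangle\ge1/B$ for every probe on $S$.*

None of these bounds depends on $\rho$. We can therefore assemble a well-conditioned system and apply Newton's method. For a list of probes, let $H$ be the vector of their functions $H_S$. We write $A^\dagger$ for the pseudoinverse of $A$.

**Lemma 4.3.** *Under (4.1), with high probability and using $n^{O(1)}\Lambda^2$ oracle calls, one can compute at most $B$ probes, a matrix $A$ and a vector $\hat u\perp\mathbf 1$ with the following properties. The map $\Psi(u):=u-A^\dagger H(u)$ fixes $u_*$ and is $\frac12$-Lipschitz on $\{u\perp\mathbf 1:\|u\|\le\gamma\}$, and $\|\hat u-u_*\|\le\gamma/16$.*

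A subcritical branching process then evaluates the fixed point with negligible bias.

**Lemma 4.4.** *If the construction in Lemma 4.3 succeeds, one can generate independent copies of a random vector $U$ with*
$$\|U\|\le\gamma\ \text{ almost surely},\qquad\|\mathbb EU-u_*\|\le6B^3\delta .$$
*Each copy uses $n^{O(1)}\Lambda$ oracle calls per node of a Galton–Watson tree whose size has a universal exponential tail.*

### Proof sketch of Theorem 2.2

For large $\rho$, the field $\theta=0$ satisfies (4.1). We decrease $\rho$ geometrically to $\rho_*$ and maintain (4.1) with the Newton steps $\hat u$. The resulting field is accurate only to within $\gamma/4$. We remove the remaining error by rejection sampling from $\nu_\theta$, using a Poisson number of copies of $U$ in each trial. The accepted point has law exactly $\nu_{\theta+\mathbb EU}$.

### Proof sketch of Theorem 2.4

We insert a sparse random subset of one Hamming slice between two complete slices. A tilt chosen without knowledge of this subset finds it with probability at most $\varepsilon^{2-o(1)}$. Further coordinates form a very thin simplex, so that the moment constraints amplify the hidden mass to a change of order $\varepsilon$ in $\mu_m$. A correct sampler must therefore see a hidden point with probability at least $\varepsilon$.

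## 5 CONCLUSIONS AND OPEN PROBLEMS

For strongly log-concave priors, prescribing marginals instead of parameters costs only a factor polynomial in the input size and $\log(1/\varepsilon)$. For general priors, it can cost a power of $1/\varepsilon$. Three questions remain.

**Practical exponents.** The power of $n$ in Theorem 2.2 is very large, and we have not optimised it. It would be useful to approach the cost of the down-up walk itself.

**Perfect matchings.** Bipartite perfect matchings admit a sampling oracle (Jerrum et al., 2004), but do not satisfy Assumption 2.1. Neither Theorem 2.2 nor Theorem 2.4 decides this case.

**Exact sampling.** Our errors come from regularisation, truncation and rare estimation failures. We do not know whether all three can be removed in expected polynomial time.

---

# Supplementary Materials

Appendix A proves the lemmas of Section 3 and Theorem 2.1. Appendix B proves the lemmas of Section 4, Theorem 2.2 and Corollary 2.3. Appendix C proves Theorem 2.4.

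## A Proof of Theorem 2.1

We begin with two observations. Let $N$ be integer-valued with variance $v$, and let $N'$ be an independent copy. Then $2v=\mathbb E(N-N')^2\ge\mathbb E|N-N'|\ge\mathbb P(N\ne N')$. For every integer $k$ and every mode $k_0$, it follows that
$$\mathbb E|N-\mathbb EN|\le2v,\qquad\mathbb P(N\ne k_0)\le2v,\qquad\mathbb P(N=k)\,\mathbb P(N\ne k)\le v.\tag{A.1}$$

Next, every $z\in\mathbb R^n$ can be written as $z=c\mathbf 1+\sum_jg_j\mathbf 1_{S_j}$. Here the $S_j$ are its fewer than $n$ level sets, and the $g_j>0$ are the gaps between its consecutive values. Put $v_j:=v(S_j)\le n^2$. The sets are nested, so an exchange cannot increase one $N_{S_j}$ and decrease another. Hence $\mathcal E(\langle z,\cdot\rangle)\ge\sum_jg_j^2\mathcal E(N_{S_j})$. Together with (F2) and $\mathcal E(f)\le2\operatorname{Var}_\theta f$, this gives
$$\sum_jg_j^2v_j\le2n\operatorname{Var}_\theta\langle z,X\rangle.\tag{A.2}$$
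If $z\perp\mathbf 1$, then also
$$z(S_j)=\frac1n\sum_{i\in S_j,\,l\notin S_j}(z_i-z_l)\ge\frac{g_j}2.\tag{A.3}$$

### A.1 Proof of Lemma 3.1

Applying (F2) to the indicator of $E$ gives
$$\nu_\theta(E)\nu_\theta(E^c)\le n\,\mathbb P(X\in E,\,X'\notin E)\le n\,\nu_\theta(\partial E).\qquad\square$$

### A.2 Proof of Lemma 3.2

Let $S,T$ be disjoint, and let $a,b$ be modes of $N_S,N_T$. By (A.1),
$$\alpha:=\nu_\theta(N_S\ne a)\le2v(S),\qquad\beta:=\nu_\theta(N_T\ne b)\le2v(T).$$
If $\alpha\beta=0$, the covariance vanishes. If $\alpha\ge1/(8n)$, then $v(S)\ge1/(16n)$, and (A.1) bounds the covariance by $2n\,v(T)\le32n^2v(S)v(T)$. The case $\beta\ge1/(8n)$ is symmetric.

In the remaining case, $s:=1/(8n\alpha)$ and $t:=1/(8n\beta)$ exceed one. Let $\nu'$ be the tilt of $\nu_\theta$ with weight $\omega:=s^{N_S-a}t^{N_T-b}$, and let $E:=\{N_S=a,\,N_T=b\}$. We have $\nu_\theta(E)\ge1/2$, and $\omega=1$ on $E$.

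An exchange increases at most one of the two counts, and does so by one. Therefore
$$\omega\le s\,\mathbb 1\{N_S\ne a\}+t\,\mathbb 1\{N_T\ne b\}\quad\text{on }\partial E,$$
which gives $\nu'(\partial E)/\nu'(E)\le2(s\alpha+t\beta)=1/(2n)$. By Lemma 3.1, $\nu'(E)\ge1/2$, so $\mathbb E_\theta\omega=\nu_\theta(E)/\nu'(E)\le2$. Markov's inequality yields
$$\nu_\theta(N_S>a,\,N_T>b)\le\frac2{st}=128n^2\alpha\beta .$$
The weight $1/\omega$ gives the same bound for $\{N_S<a,\,N_T<b\}$. Since $|\mathbb E_\theta N_S-a|\le n\alpha$ and $|\mathbb E_\theta N_T-b|\le n\beta$,
$$\operatorname{Cov}_\theta(N_S,N_T)\le\mathbb E_\theta[(N_S-a)(N_T-b)]+n^2\alpha\beta\le257n^4\alpha\beta\le K\,v(S)v(T).$$
For $S\subseteq T$, apply this bound to $S$ and $T^c$, and use $N_T=r-N_{T^c}$. $\square$

### A.3 Proof of Lemma 3.3

Decompose $z$ as above and set
$$w_j:=v_j+\rho,\quad d_j:=\langle\mathbf 1_{S_j},(\Sigma_\theta+\rho I)z\rangle,\quad\eta:=\max_j\frac{d_j}{w_j},\quad Q:=\sum_jg_j^2w_j .$$
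We have $\sum_jg_jd_j=\operatorname{Var}_\theta\langle z,X\rangle+\rho\sum_jg_jz(S_j)>0$, so $\eta>0$. By (A.2), (A.3) and Cauchy–Schwarz,
$$Q\le2n\sum_jg_jd_j\le2n\eta\sum_jg_jw_j\le2n\eta\Big(Q\sum_jw_j\Big)^{1/2}.$$
Thus $Q\le4n^3\eta^2(n^2+\rho)$. The function $v\mapsto v^2/(v+\rho)$ is increasing, so
$$W:=\sum_jg_jv_j\le\Big(Q\sum_j\frac{v_j^2}{w_j}\Big)^{1/2}\le\Big(Q\,\frac{n^5}{n^2+\rho}\Big)^{1/2}\le2n^4\eta .$$
Lemma 3.2 and (A.3) now give, for each $j$,
$$\eta w_j\ge d_j\ge g_jv_j-Kv_jW+\rho g_j/2\ge w_j\,(g_j/2-KW).$$
Hence $g_j\le2\eta(1+2Kn^4)\le5000n^8\eta$. Since $z\perp\mathbf 1$, we have $\|z\|_\infty\le\sum_jg_j$, and therefore $1=\|z\|\le5000n^{10}\eta$. $\square$

### A.4 Proof of Lemma 3.4

Write $\theta=\theta(\rho)$. Equation (2.1) gives $\theta\perp\mathbf 1$ and $\|\theta\|\le\sqrt n/\rho$. Differentiating it gives $\theta'=-(\Sigma_\theta+\rho I)^{-1}\theta$, so $\|\rho\theta'\|\le\|\theta\|$.

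Let $S$ be a level set of $\theta$ with gap $g$. By (F1), the greedy algorithm produces a basis $x^*$ that maximises the counts of all level sets simultaneously. Every $x\in\Omega$ with $x(S)<x^*(S)$ therefore satisfies $\langle\theta,x\rangle\le\langle\theta,x^*\rangle-g$. These points have total $\nu_\theta$-mass at most $2^ne^{L-g}$. Using (A.3), (2.1) and $m(S)\le x^*(S)$,
$$\rho g/2\le\rho\,\theta(S)=m(S)-\mathbb E_\theta N_S\le n2^ne^{L-g}\le e^{2n+L-g}.$$
So either $g\le2$ or $g\le2n+L+\log(1/\rho)$. This proves $\|\theta\|\le R(\rho)$.

Convex duality gives $\mathrm{KL}(\mu_m\|\nu)=-\inf\Phi$, and hence $\mathrm{KL}(\mu_m\|\nu_\theta)=\Phi(\theta)-\inf\Phi$. Moreover, $\Phi(\theta(\rho))\to\inf\Phi$ as $\rho\downarrow0$, and
$$\frac d{d\rho}\Phi(\theta(\rho))=\rho\,\langle\theta,(\Sigma_\theta+\rho I)^{-1}\theta\rangle\le R(\rho)^2 .$$
For $\rho\le1$ we obtain $\mathrm{KL}(\mu_m\|\nu_\theta)\le\int_0^\rho R(s)^2ds\le2\rho R(\rho)^2$. Pinsker's inequality completes the proof. $\square$

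### A.5 Proof of Theorem 2.1

By Lemma 3.4, every $\mu_m$ is a total variation limit of tilts. It therefore suffices to consider $m,m'$ in the relative interior. The segment between them is then the mean of a smooth path of tilts. The velocity $z$ of the field satisfies $\Sigma_\theta z=m'-m$.

Let $\Delta:=\|m'-m\|_1$ and decompose $z$ into level sets. By (A.1), the speed in total variation is
$$\tfrac12\mathbb E_\theta|\langle z,X-\mathbb E_\theta X\rangle|\le W:=\sum_jg_jv_j .$$
Let $\kappa:=1/(6n^5K^2)$. Split $W=W_1+W_2$ and $z=c\mathbf 1+z_1+z_2$, where the first parts collect the indices with $v_j\ge\kappa$.

Lemma 3.2 gives $g_jv_j\le\Delta+Kv_jW$ for every $j$. Hence
$$W_2\le n\Delta+nK\kappa W.$$
Cauchy–Schwarz, (A.2) and Lemma 3.2 give
$$\frac{W_1^2}{2n^4}\le\langle z_1,\Sigma_\theta z_1\rangle=\langle z_1,m'-m\rangle-\langle z_1,\Sigma_\theta z_2\rangle\le\frac{\Delta W_1}\kappa+KW_1W_2 .$$
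Combining the two bounds,
$$W\le\frac{2n^4\Delta}\kappa+3n^4KW_2\le15n^9K^2\Delta+\frac W2 .$$
Thus $W\le30n^9K^2\Delta$. Integrating along the segment proves the theorem. $\square$

## B Proof of Theorem 2.2 and Corollary 2.3

### B.1 Proof of Lemma 4.1

We estimate every probability below from fresh samples to additive error $1/(8n)$. By Hoeffding's inequality, all estimates are this accurate with high probability, within the stated budget.

Let $k$ be an empirical mode of $N_S$ under $\nu_\theta$. The count takes at most $n$ values, so $p:=\nu_\theta(N_S=k)\ge7/(8n)$. Let $\tau_{\max}$ be the smallest power of two that is at least $\max\{1,1/\rho\}$. Choose the largest $\tau\in\{1,2,4,\dots,\tau_{\max}\}$ for which both estimates of $\nu^\pm(N_S=k)$ are at least $1/(4n)$. The value $\tau=1$ qualifies, and the chosen $\tau$ satisfies $\nu^\pm(N_S=k)\ge1/(8n)$.

If $\tau=\tau_{\max}$, then $w\le2\rho$. Otherwise, one of the two tilts with parameter $2\tau$ gives $\{N_S=k\}$ probability at most $1/2$. Lemma 3.1 for that tilt, followed by (A.1), yields
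$$\frac12\le n\,\frac{2\tau(1-p)}p\le\frac{2n\tau\,v(S)}{p^2}\le3n^3\tau\,v(S).$$
In both cases $w\le6n^3(v(S)+\rho)$. $\square$

### B.2 Proof of Lemma 4.2

*Part 1.* Put $D:=N_S-k$, $Z^\pm:=\mathbb E_\theta\tau^{\pm D}$ and $P_u:=\mathbb E_\theta[e^{\langle u,X\rangle}\mathbb 1\{D=0\}]$. For every $f$, we have $\mathbb Ef(X^\pm)=\mathbb E_\theta[f\tau^{\pm D}]/Z^\pm$. By independence,
$$wH_S(u)=\frac{P_u^2}{Z^+Z^-}\,\mathbb E_\theta\Big[e^{\langle u,X\rangle}\big(D_+-D_-+k-m(S)+\rho(\theta+u)(S)\big)\Big].$$
Equivalently,
$$H_S(u)=\frac{c(u)}w\,\big\langle\mathbf 1_S,\ \mathbb E_{\theta+u}X-m+\rho(\theta+u)\big\rangle,\qquad c(u):=\frac{P_u^2\,\mathbb E_\theta e^{\langle u,X\rangle}}{Z^+Z^-}.\tag{B.1}$$
This vanishes at $u_*$ by (2.1).

*Part 2.* By (4.1), $|\langle u_*,x\rangle|\le1/3$ for all $x\in\{0,1\}^n$. Hence the density of $\nu_{\theta(\rho)}$ with respect to $\nu_\theta$ lies in $[1/2,2]$.

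Since $P_0/Z^\pm=\nu^\pm(D=0)\ge1/(8n)$, we have $Z^\pm\le8n$. Therefore $\mathbb E_\theta|D|\le n(Z^++Z^-)/\tau\le16n^2/\tau$. By (2.1),
$$|k-m(S)+\rho\theta(S)|=|\mathbb E_{\theta(\rho)}D+\rho u_*(S)|\le32n^2/\tau+\rho\le32n^2w .$$
The first two terms in the bracket defining $Y$ are each at most $n/\tau$ in absolute value. It follows that
$$Y(u)=e^{\langle u,V\rangle}(a+\langle b,u\rangle),\qquad|a|\le34n^2,\quad\|b\|\le\sqrt n,\quad\|V\|\le3\sqrt n,$$
where $a,b,V$ are computed from the three samples. Take $Y_0:=a$ and, for $j\ge1$,
$$Y_j[u_1,\dots,u_j]:=\frac a{j!}\prod_{i=1}^j\langle u_i,V\rangle+\frac{\langle b,u_1\rangle}{(j-1)!}\prod_{i=2}^j\langle u_i,V\rangle .$$
Then $\|Y_j\|\le35n^2(3n)^j\le B^j$.

*Part 3.* The inner product in (B.1) vanishes at $u_*$, so
$$\langle\nabla H_S(u_*),z\rangle=\frac{c(u_*)}w\,\langle\mathbf 1_S,(\Sigma_{\theta(\rho)}+\rho I)z\rangle .$$
We have $c(u_*)\ge e^{-1}c(0)\ge1/(64en^2)$. The density bound and the definition of a probe give $\operatorname{Var}_{\theta(\rho)}N_S+\rho\ge w/(12n^3)$. Choose $S$ by Lemma 3.3 at the field $\theta(\rho)$. The displayed quantity is then at least $1/(64e\cdot12\cdot5000\,n^{15})\ge1/B$. $\square$

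### B.3 Proof of Lemma 4.3

Let $\xi:=\gamma/(32B^2)$. A *batch average* of $Y_0$ or $Y_1$ is an average of $n^{O(1)}\Lambda$ independent copies. By Lemma 4.2 and Hoeffding's inequality, the batch size can be chosen so that the error exceeds $\xi$ with probability at most $\delta/B$. We work on the event that all batch averages in this construction have error at most $\xi$ and all calls to Lemma 4.1 succeed.

*Choice of probes.* Start with an empty matrix $A$, acting on $\mathbf 1^\perp$. As long as some unit vector $z\perp\mathbf 1$ has $\|Az\|\le1/(4B)$, do the following: find a probe for each level set of $z$, and append its batch average of $Y_1$ to $A$ as a row. Gaussian elimination on $A^\top A-(4B)^{-2}I$ finds such a $z$ or shows that none exists.

Each row has norm at most $B$ and is within $\xi$ of $\nabla H_S(0)$. Moreover,
$$\|\nabla H_S(0)-\nabla H_S(u_*)\|\le\sum_{j\ge2}jB^j(\gamma/4)^{j-1}\le B^2\gamma .$$
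By part 3 of Lemma 4.2, each round therefore appends a row $y$ with $\langle y,z\rangle\ge1/(2B)$.

Let $F:=(4B)^{-2}I+A^\top A$ before the round. Cauchy–Schwarz gives
$$\langle y,F^{-1}y\rangle\ge\frac{\langle y,z\rangle^2}{\langle z,Fz\rangle}\ge2,$$
so the round multiplies $\det F$ by at least three. While $A$ has at most $B$ rows, $\det F$ is at most $(17B^5)^n$ times its initial value. Each round adds fewer than $n$ rows, and $n\log_3(17B^5)<B/n-1$. Hence the loop ends with at most $B$ rows. At that point $A^\dagger A=I$ on $\mathbf 1^\perp$ and $\|A^\dagger\|\le4B$.

*The map $\Psi$.* From now on, $Y_j$ denotes the vector of the forms of all chosen probes. Expanding gives $\Psi(u)=\sum_j\Psi_j[u,\dots,u]$ with
$$\Psi_1=A^\dagger(A-\mathbb EY_1),\qquad\Psi_j=-A^\dagger\,\mathbb EY_j\quad(j\ne1).$$
Since $\|A^\dagger\|\sqrt B\le B^2$,
$$\|\Psi_1\|\le B^2\xi=\gamma/32,\qquad\|A^\dagger Y_j\|\le B^{j+2}\le B^{2j}\quad(j\ge2).\tag{B.2}$$
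The Lipschitz constant of $\Psi$ on the ball of radius $\gamma$ is thus at most
$$\gamma/32+\sum_{j\ge2}jB^{2j}\gamma^{j-1}\le\gamma/32+4B^4\gamma\le1/2 .$$
Part 1 of Lemma 4.2 gives $\Psi(u_*)=u_*$. Together with (B.2), this implies
$$\|\Psi_0-u_*\|\le\gamma^2/128+\sum_{j\ge2}(B^2\gamma/4)^j\le\gamma/32 .$$
Let $\hat u$ be $-A^\dagger$ applied to a fresh batch average of $Y_0$. It is within $B^2\xi=\gamma/32$ of $\Psi_0$, and hence within $\gamma/16$ of $u_*$. $\square$

### B.4 Proof of Lemma 4.4

Condition on the successful construction. We obtain unbiased estimates of the $\Psi_j$ by replacing $\mathbb EY_j$ with a fresh batch average for $j\le1$, and with a single fresh copy for $j\ge2$. We then reset the estimate of $\Psi_0$ to zero if its norm exceeds $\gamma/2$, and that of $\Psi_1$ if its norm exceeds $1/8$. Call the results $\hat\Psi_j$.

By the bounds in B.3, no reset occurs when the batch errors are at most $\xi$. Each reset therefore has probability at most $\delta$. Before resetting, the two estimates have norms at most $B^3$ and $2B^3$. Hence
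$$\|\mathbb E\hat\Psi_0-\Psi_0\|\le B^3\delta,\qquad\|\mathbb E\hat\Psi_1-\Psi_1\|\le2B^3\delta.\tag{B.3}$$

To generate $U$, draw $J$ with $\mathbb P(J=j)=4^{-j}$ for $j\ge1$ and $\mathbb P(J=0)=2/3$. Recursively generate independent copies $U_1,\dots,U_J$. Using fresh estimates, return
$$U:=\hat\Psi_0+\mathbb 1\{J\ge1\}\,4^J\,\hat\Psi_J[U_1,\dots,U_J].$$
The recursion tree has more than $t$ nodes only if $t$ independent copies of $J$ sum to at least $t$. Since $\mathbb EJ=4/9$ and $J$ has a geometric tail, this has probability at most $e^{-ct}$ for a universal $c>0$.

We show $\|U\|\le\gamma$ by induction from the leaves. The first summand has norm at most $\gamma/2$. For $J=1$, the second has norm at most $4\gamma/8$. For $J\ge2$, by (B.2), it has norm at most $(4B^2\gamma)^J\le16B^4\gamma^2=\gamma/2$.

By independence and multilinearity, $\bar u:=\mathbb EU$ satisfies $\bar u=\sum_j(\mathbb E\hat\Psi_j)[\bar u,\dots,\bar u]$. So (B.3) gives $\|\bar u-\Psi(\bar u)\|\le3B^3\delta$. Since $\Psi$ is $\frac12$-Lipschitz on the ball and fixes $u_*$, we conclude that $\|\bar u-u_*\|\le6B^3\delta$. $\square$

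### B.5 Proof of Theorem 2.2

The algorithm has two phases. If a step is undefined or exceeds its budget, the algorithm stops and returns an arbitrary oracle sample.

*Following the path.* Start with $\rho=4\sqrt n/\gamma$ and $\theta=0$, so that (4.1) holds by Lemma 3.4. While $\rho>\rho_*$, apply Lemma 4.3 and update
$$\theta\leftarrow\theta+\hat u,\qquad\rho\leftarrow\max\{\rho_*,\ \rho\,e^{-\gamma/(8R(\rho_*))}\}.$$
The first update reduces the error to at most $\gamma/16$. By Lemma 3.4, the second moves $\theta(\rho)$ by at most $\gamma/8$. Thus (4.1) is maintained. At $\rho=\rho_*$, apply Lemma 4.3 once more without updating $\theta$.

This phase has $n^{O(1)}\Lambda^2$ iterations and uses $n^{O(1)}\Lambda^4$ oracle calls. By the choice of $\delta$, it fails with probability at most $\varepsilon/4$.

*Rejection sampling.* Condition on a successful first phase. Independently draw $X\sim\nu_\theta$, a Poisson variable $P$ of mean one, and copies $U_1,\dots,U_P$ from Lemma 4.4. Accept $X$ with probability
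$$\prod_{i=1}^P\Big(\frac12+\langle U_i,X\rangle\Big),$$
and otherwise repeat. Each factor lies in $[0,1]$ because $\sqrt n\gamma\le1/2$. Given $X$, the acceptance probability is $\exp(\langle\bar u,X\rangle-1/2)\ge e^{-1}$. The accepted point therefore has law $\nu_{\theta+\bar u}$. Comparing densities,
$$\mathrm{TV}(\nu_{\theta+\bar u},\nu_{\theta(\rho_*)})\le2\sqrt n\,\|\bar u-u_*\|\le12\sqrt nB^3\delta\le\varepsilon/4 .$$

The number of trials and the number of tree nodes per trial both have universal exponential tails. We may therefore stop after $O(\Lambda^2)$ trials and nodes in total, at an additional error of $\varepsilon/4$. Finally, $\mathrm{TV}(\nu_{\theta(\rho_*)},\mu_m)\le\varepsilon/4$ by Lemma 3.4.

The four errors sum to $\varepsilon$. All computations are averages, evaluations of the explicit forms $Y_j$, and linear algebra in dimension $n^{O(1)}$. $\square$

### B.6 Proof of Corollary 2.3

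The priors in cases 1 and 3 satisfy Assumption 2.1 (Anari et al., 2019).

In case 2, the polynomial $\sum_Iy^{n-|I|}\prod_{i\in I}z_i$, summed over independent sets, is strongly log-concave (Anari et al., 2024). So is its polarisation in $y$ (Brändén and Huh, 2020). The polarisation generates a prior on $n$-subsets of $[2n]$, obtained by completing a uniform independent set with uniformly chosen dummy elements. It has $L\le n$. Give each dummy element the marginal $1-m([n])/n$. By the chain rule for relative entropy, the maximum entropy distribution of this extended problem is $\mu_m$ with a uniform completion. It thus suffices to sample the extended problem.

In each case, a point $x$ of the support can be found, and a down-up step performed, in polynomial time. From $x$, the walk reaches error $\varepsilon'$ within $r\log(1/(\varepsilon'\nu_\theta(x)))$ steps (Anari et al., 2019, Theorem 1.1). Moreover, $\log(1/\nu_\theta(x))\le n+L+2\sqrt n\|\theta\|$. A successful run queries only fields of norm $(n\Lambda)^{O(1)}$, and we stop on any larger query. Apply Theorem 2.2 with error $\varepsilon/2$, and take $\varepsilon'$ to be $\varepsilon/2$ divided by the number of oracle calls. $\square$

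## C Proof of Theorem 2.4

Let $\ell$ be the largest integer with $t:=1/(200\,\ell\,2^\ell)\ge3\varepsilon$. Put $M:=2^\ell$ and $k:=\lceil\sqrt\ell\rceil$, and choose a prime $d=2s+1\in[3\ell,6\ell]$. Throughout, $\varepsilon$ is small, so $\ell$ is large.

### C.1 The priors

Split $n:=d+3\ell$ coordinates into a main block of size $d$ and $\ell$ blocks of size three. The *type* of a point is its vector of block sums minus $(s,2,\dots,2)$. Let $e,f_1,\dots,f_\ell$ be the standard basis of the type space, and define
$$b_0=0,\qquad b_1=e-2f_1,\qquad b_j=f_{j-1}-2f_j\ \ (2\le j\le\ell),\qquad b_{\ell+1}=f_\ell .$$
Then $b_1,\dots,b_{\ell+1}$ is a basis, and
$$e=\sum_{j=1}^{\ell+1}2^{j-1}b_j.\tag{C.1}$$
Let $\Omega^0$ consist of all points of the types $b_0,\dots,b_{\ell+1}$ and $ke$.

Let $\mathcal A_j$ be the set of main blocks with sum $s+j$, so that $|\mathcal A_0|=|\mathcal A_1|\ge|\mathcal A_k|$. Since $d$ is prime, cyclic shifts partition $\mathcal A_1$ into orbits of size $d$. There are at least $M^2$ orbits, so we can choose
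$$q\in\big[80k\ell M^{-2+2/k},\ 160k\ell M^{-2+2/k}\big]$$
such that a fraction $q$ of the orbits is a whole number of them. Let $\mathcal H$ be the union of that many uniformly chosen orbits. Let $\Omega^{\mathcal H}$ consist of $\Omega^0$ and the points of type $e$ whose main block lies in $\mathcal H$. Our priors are the uniform distributions on $\Omega^0$ and on the sets $\Omega^{\mathcal H}$.

### C.2 The targets are far apart

Tilt the prior on $\Omega^{\mathcal H}$ by $\exp\langle\varphi,\text{type}\rangle$, and put $\lambda:=\exp\langle\varphi,e\rangle$. Denote the resulting type probabilities by $p_0,\dots,p_{\ell+1},p_e,p_{ke}$. For $j\ge1$, let $a_j\in\{1/3,1/9\}$ be the number of points of type $b_j$ divided by the number of type $b_0$. By (C.1),
$$\lambda=\prod_{j=1}^{\ell+1}\Big(\frac{p_j}{a_jp_0}\Big)^{2^{j-1}},\qquad p_e=q\lambda p_0,\qquad p_{ke}\le\lambda^k.\tag{C.2}$$
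The same relations hold on $\Omega^0$, with $q=0$.

Let $\mu^0$ be the tilt on $\Omega^0$ with $\langle\varphi,b_j\rangle=0$ for $j\le\ell$ and $\lambda=\lambda_0:=M^{-2/k}$. Define $m$ as its mean, so that $\mu^0$ is the target for $\Omega^0$. Since $\exp\langle\varphi,b_{\ell+1}\rangle=\lambda_0^{1/M}\in[1/2,1]$, its type probabilities satisfy $p^0_j\ge1/(10\ell)$ for $0\le j\le\ell+1$. Also $p^0_{ke}\le M^{-2}$.

The mean type of $\mu^0$ lies in the interior of the convex hull of the types. It is therefore matched by a tilt $\mu^{\mathcal H}$ of the above form on $\Omega^{\mathcal H}$. Both distributions are invariant under cyclic shifts of each block. So $\mu^{\mathcal H}$ has mean $m$ and is the target for $\Omega^{\mathcal H}$. We claim that
$$\mathrm{TV}(\mu^0,\mu^{\mathcal H})>t\ge3\varepsilon.\tag{C.3}$$

Suppose not, and let $p$ and $\lambda$ refer to $\mu^{\mathcal H}$. Then $|\log(p_j/p^0_j)|\le1/(10M)$ for $0\le j\le\ell+1$. The exponents in (C.2) sum to less than $2M$, so $|\log(\lambda/\lambda_0)|\le2/5$. Consequently,
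$$p_e\ge\frac{q\lambda_0}{40\ell}\ge2kM^{-2}.$$
Comparing the coefficients of $b_{\ell+1}$ in the two mean types gives
$$p^0_{\ell+1}-p_{\ell+1}=M\big(p_e+kp_{ke}-kp^0_{ke}\big)\ge\frac kM>t .$$
This contradiction proves (C.3).

### C.3 The additional points are rarely seen

Fix any $\theta\in\mathbb R^n$. Let $h(\theta)$ be the probability that the oracle for $\Omega^{\mathcal H}$ returns a point outside $\Omega^0$. We show that
$$\mathbb E_{\mathcal H}\,h(\theta)\le2qd^{2k}.\tag{C.4}$$

For a main block $x$, viewed as a set, let $\omega(x):=\exp\sum_{i\in x}\theta_i$, and extend $\omega$ additively to families of blocks. The types $0$, $e$ and $ke$ allow the same small blocks, whose weights cancel. Hence
$$h(\theta)\le\frac{\omega(\mathcal H)}{\omega(\mathcal H)+\omega(\mathcal A_0\cup\mathcal A_k)}.$$

Let $x^*$ consist of $s+1$ main coordinates with the largest fields. Call $x\in\mathcal A_1$ *near* if $|x\setminus x^*|<k$, and *far* otherwise. There are at most $d^{2k}$ near blocks.

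Let $x$ be far. If some $i\in x\setminus x^*$ has $\theta_i\le0$, remove it. Otherwise, all coordinates of $x^*\setminus x$ have positive fields, and we add $k-1$ of them. In both cases we reach a block of $\mathcal A_0\cup\mathcal A_k$ with weight at least $\omega(x)$. Each block is reached from at most $d^k$ choices of $x$. The far blocks therefore have total weight at most $d^k\omega(\mathcal A_0\cup\mathcal A_k)$.

Each block of $\mathcal A_1$ belongs to $\mathcal H$ with probability $q$. So $\mathcal H$ contains a near block with probability at most $qd^{2k}$, and the far blocks contribute at most $qd^k$ to $\mathbb E_{\mathcal H}h(\theta)$. This proves (C.4).

### C.4 Conclusion

Conditioned on returning a point of $\Omega^0$, the oracle for $\Omega^{\mathcal H}$ has the same law as the oracle for $\Omega^0$. We can therefore couple the two runs of an algorithm so that they agree until an additional point is returned.

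Let $\theta_1,\dots,\theta_T$ be the queries of the run on $\Omega^0$, which does not depend on $\mathcal H$. If the algorithm is correct on all our priors, then (C.3) shows that the two output laws are at distance at least $\varepsilon$ for every $\mathcal H$. Averaging over $\mathcal H$ and using (C.4),
$$\varepsilon\le\mathbb E_{\mathcal H}\,\mathbb E\sum_{i=1}^Th(\theta_i)\le2qd^{2k}\,\mathbb ET .$$
Finally, $q=M^{-2+o(1)}$, $d^{2k}=M^{o(1)}$ and $M=\varepsilon^{-1+o(1)}$. Hence $\mathbb ET\ge\varepsilon^{-1+o(1)}$. $\square$
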